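# Discovering and Maintaining Near-Optimal Bucket Orders in Expected $O(n\log n)$ Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bucket order is a ranking in which ties are allowed. Finding the bucket order closest in $L_1$ distance to a matrix of pairwise precedences on $n$ items is NP-hard. The pivot algorithm of Gionis, Mannila, Puolamäki and Ukkonen approximates the optimum within a factor of 9 in expected time $O(n\log n)$.

We show that, for every fixed $\varepsilon>0$, the expected ratio can be reduced to $1+\varepsilon$ within the same expected time bound, without assuming the triangle inequality. The bound is sublinear in the size of the matrix and is optimal in $n$. The solution can also be maintained as the data changes. For any update sequence that is independent of the algorithm's random choices, changing a matrix entry takes constant expected time, and inserting or deleting an item takes $O(\log^2 n)$ expected time. The hidden constants are exponential in a polynomial of $1/\varepsilon$. The same results hold for weighted feedback arc set in tournaments.

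**Keywords:** Bucket order, ranking, approximation scheme, sublinear algorithm, dynamic algorithm

## 1. INTRODUCTION

Many collections are ordered by comparing their members two at a time: products by customer preference, players by match results, fossil sites by evidence of age. The comparisons usually contain contradictions, and they often fail to separate similar items. A *bucket order* summarizes such data as a sequence of groups of tied items.

Consider a large catalogue for which the comparison of two products can be computed on request. We would like to order the catalogue without computing all the comparisons. New reviews keep changing the comparisons, and products come and go, so we would also like to keep the order current without starting over.

Gionis et al. [9] posed the task of finding the bucket order nearest to a given *pair order matrix*, and showed that it is NP-hard. Their algorithm, adapted from [3], divides the items around a random pivot and recurses. Its expected running time is $O(n\log n)$. Its expected approximation ratio is 9 in general and 5 under the triangle inequality; for entries in $\{0,\frac12,1\}$ the two ratios are 5 and 3. We know of no better published ratio for general matrices. When ties are not allowed, ratio $1+\varepsilon$ is attainable in polynomial time [12], and with $n\,\mathrm{polylog}\,n$ comparisons [1, 2].

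In this paper we show that no constant factor has to be given up to obtain the speed of the pivot algorithm. For every $\varepsilon\in(0,1]$ and every pair order matrix, we find a bucket order whose expected cost is at most $1+\varepsilon$ times the optimum, in expected time
$$O\big(\varepsilon^{-5}\,n\log n+2^{\mathrm{poly}(1/\varepsilon)}\,n\big).$$
We then show how to maintain this guarantee under updates that do not depend on our random choices. For fixed $\varepsilon$, the expected time is $O(1)$ for a change of an entry and $O(\log^2 n)$ for an insertion or deletion of an item. These bounds hold for each single update, without amortization. To our knowledge, both the static and the dynamic bounds are new even for total orders.

The idea is to check the pivot's decisions against a few random witnesses. An item that forms a contradiction with the pivot and a witness is placed by consulting a random jury. If such items are common, a method with small additive error finishes the subproblem. Every step uses a sample of constant size, which is what makes fast updates possible. The main difficulty is to prevent the sampling errors from adding up over the $\log n$ levels of recursion. We charge them to a potential whose expected sum over the whole recursion is within a constant factor of the optimum.

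Section 2 defines the problem, and Section 3 collects the properties of bucket orders that we need. Section 4 gives the algorithm and its analysis, and Section 5 the dynamic version. Other cost functions are treated in Section 6. We discuss related work in Section 7 and conclude in Section 8.

## 2. BASIC DEFINITIONS

Let $M$ be a set of $n$ items. A *pair order matrix* $C$ has entries $C_{uv}\in[0,1]$ with $C_{uv}+C_{vu}=1$. A *bucket order* $\sigma$ is an ordered partition of $M$. We write $\sigma_{uv}=1$ if $u$ precedes $v$, $\sigma_{uv}=-1$ if $u$ follows $v$, and $\sigma_{uv}=0$ if they share a bucket. The matrix of $\sigma$ has entries $C^\sigma_{uv}=(1+\sigma_{uv})/2$, and the cost of $\sigma$ is
$$L(\sigma)=\sum_{u\ne v}|C_{uv}-C^\sigma_{uv}|=\sum_{\{u,v\}}c_{uv}(\sigma_{uv}),\qquad\text{where } c_{uv}(a)=|2C_{uv}-1-a|.$$

PROBLEM 1 ([9]). *Given $C$, find a bucket order $\sigma$ that minimizes $L(\sigma)$.*

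For $V\subseteq M$, let $\mathrm{OPT}(V)$ be the least cost of a bucket order of $V$. Reading an entry, performing an arithmetic operation and drawing a random integer each take unit time. The constants in $O(\cdot)$ are absolute, while those in $O_\varepsilon(\cdot)$ may depend on $\varepsilon$.

We use only the following properties of the costs. For all $u,v$, equal or not, and all distinct $a,a'\in\{-1,0,1\}$,
$$0\le c_{uv}(a)=c_{vu}(-a)\le2,\qquad c_{uv}(a)+c_{uv}(a')\ge1,\qquad c_{uu}(0)=0.\tag{1}$$
Let $d(\sigma,\tau)$ be the number of unordered pairs on which two bucket orders differ. By (1),
$$d(\sigma,\tau)\le L(\sigma)+L(\tau).\tag{2}$$

Let $x_{uv}$ be a minimizer of $c_{uv}$, with ties broken by a fixed rule such that $x_{uv}=-x_{vu}$. A pair is *$\sigma$-wrong* if $\sigma_{uv}\ne x_{uv}$. By (1), such a pair costs at least $\frac12$ in $\sigma$. Three distinct items are *inconsistent* if no bucket order agrees with $x$ on all three of their pairs. The algorithm of [9], with its default parameter, picks a pivot $t$ and sends each item $u$ left, middle or right according to $x_{tu}$.

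**Example.** Let $n-2$ items be tied with one another, let $u$ precede all of them and let $v$ follow all of them, with entries in $\{0,\frac12,1\}$. Let $C_{uv}=\frac34-\delta$ for a small $\delta>0$. The natural order costs $\frac12+2\delta$. If $u$ or $v$ is the first pivot, the two are put in one bucket, at a cost of at least $2(n-2)$. The expected cost of the pivot algorithm therefore tends to $\frac92$ as $n\to\infty$ and $\delta\to0$. So the factor 9 cannot be improved by a better analysis. Note, however, that any third item is inconsistent with $u$ and $v$, and so exposes the mistake.

## 3. PROPERTIES OF THE MODEL

In this section $V$ is a set of $m$ items and $\sigma$ is an arbitrary bucket order of $V$. The operator $\operatorname{avg}$ averages over independent uniform items of $V$. Put
$$e_{uv}=c_{uv}(\sigma_{uv}),\qquad e(u)=\operatorname{avg}_v e_{uv},\qquad \bar e=\operatorname{avg}_u e(u)=2L(\sigma)/m^2 .$$

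**A potential.** The *span* $r(u,v)$ is the number of items of $V$ that lie in the buckets of $u$ and $v$ or in a bucket between them. Let $\rho(u,v)=r(u,v)/m$. Our potential discounts the cost of pairs with a short span:
$$\Psi_\sigma(V)=\sum_{\{u,v\}\subseteq V}e_{uv}\sqrt{\rho(u,v)} .$$
We also write $\psi(u)=\operatorname{avg}_v e_{uv}\sqrt{\rho(u,v)}$ and $\psi=\operatorname{avg}_u\psi(u)=2\Psi_\sigma(V)/m^2$.

OBSERVATION 1. *For every $u$ and $s\ge0$, at most $2s$ items $v$ have $r(u,v)\le s$. Moreover, $\bar e^{3/2}$ and $\operatorname{avg}_u e(u)^3$ are both $O(\psi)$.*

PROOF. Among such items that do not precede $u$, take a last one. Its span with $u$ counts all of them, so there are at most $s$. The other direction is symmetric.

It follows that the items $v$ with $\rho(u,v)\le e(u)/8$ form a fraction at most $e(u)/4$ of $V$. They contribute at most $e(u)/2$ to $e(u)$. Hence $\psi(u)\ge\frac12e(u)\sqrt{e(u)/8}$, and $\operatorname{avg}_u e(u)^{3/2}=O(\psi)$. The two bounds follow from convexity and from $e(u)\le2$. □

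**Inconsistent triples.** Let $b(u,v)$ be the fraction of $w\in V$ for which $u,v,w$ are inconsistent, and let $b(u)=\operatorname{avg}_v b(u,v)$. Call $\{u,v\}$ a *base* of the triple $\{u,v,w\}$ if it is $\sigma$-wrong and
$$\min\{r(u,w),r(v,w)\}\le r(u,v).$$
By Observation 1, a given pair is a base for a fraction at most $4\rho(u,v)$ of the items $w$.

OBSERVATION 2. *Every inconsistent triple has a base. Consequently, $\operatorname{avg}_u b(u)\le24\psi$.*

PROOF. Name the items $u,v,w$ in an order compatible with $\sigma$. At least one of their pairs is $\sigma$-wrong. If $\{u,w\}$ is wrong, it is a base. If both $\{u,v\}$ and $\{v,w\}$ are wrong, the one with the larger span is a base.

By symmetry, the remaining case is that only $\{u,v\}$ is wrong. If $v$ strictly preceded $w$, we would have $x_{uw}=x_{vw}=1$, and the triple would be consistent whatever the value of $x_{uv}$. So $v$ and $w$ share a bucket. Then $r(u,w)=r(u,v)$, and $\{u,v\}$ is a base.

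A wrong pair has $1\le2e_{uv}$. Summing over the three choices of the base gives $\operatorname{avg}_u b(u)\le3\operatorname{avg}_{u,v}8e_{uv}\rho(u,v)\le24\psi$. □

**Positions.** Let $\tau$ be a bucket order of a list $U$ of items, where repeated items count as separate members. A *position* in $\tau$ is a bucket, or a gap before, between or after the buckets. We identify it with the vector $y\in\{-1,0,1\}^U$ that gives the relation of a newcomer at this position to each member of $U$. For any item $u$, define
$$f_\tau(u,y)=\frac1{|U|}\sum_{w\in U}c_{uw}(y_w),\qquad f_\tau(u)=\min_y f_\tau(u,y).$$

OBSERVATION 3. *Let $\pi$ and $\tau$ be bucket orders of $U$, and let $s=\sqrt{d(\pi,\tau)}$. Every position in $\pi$ differs from some position in $\tau$ in at most $3s$ coordinates. Hence $|f_\pi(u)-f_\tau(u)|\le6s/|U|$.*

PROOF. We may assume $s>0$. Suppose that the position is a bucket with more than $s$ members. One of these members is in at most $2s^2/s=2s$ of the pairs on which the orders differ. Its bucket in $\tau$ is the required position.

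Otherwise the position is within $s$ coordinates of a gap of $\pi$. Let $A$ be the set of members before this gap. Let $A'$ be the shortest union of initial buckets of $\tau$ with $|A\setminus A'|\le s$. If $A'$ is nonempty, then more than $s$ members of $A$ lie in its last bucket or later. The orders differ on every pair formed by one of these members and a member of $A'\setminus A$. Thus $|A'\setminus A|\le s$, and the gap following $A'$ is the required position. □

OBSERVATION 4. *Let $\omega$ be an optimal bucket order of $V$, and let $e_\omega(u)=\operatorname{avg}_v c_{uv}(\omega_{uv})$. Then*
$$e_\omega(u)=f_\omega(u)\le e(u)+6\sqrt{\bar e}.$$

PROOF. Taking the bucket of $u$ as the position gives $f_\omega(u)\le e_\omega(u)$ and $f_\sigma(u)\le e(u)$. If $f_\omega(u)<e_\omega(u)$, then moving $u$ would improve $\omega$. Finally, (2) gives $d(\sigma,\omega)\le2L(\sigma)=\bar em^2$, and Observation 3 applies. □

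## 4. THE VERIFIED PIVOT ALGORITHM

### 4.1 Description of the algorithm

The algorithm has one integer parameter $h\ge2$, which will be of order $1/\varepsilon$. We set
$$k=h^5,\qquad K=h^{13},\qquad p=h^{19}.$$
All samples are drawn independently and uniformly from the current set, with replacement. Ties in minimizations are broken by fixed rules.

We need one more piece of notation. Suppose that $\tau$ consists of a left part, a middle bucket and a right part, any of which may be empty. The positions on *side $-1$* are the positions within the left part, with the newcomer preceding the other two parts. Those on *side $1$* are defined symmetrically. The only position on *side $0$* is the middle bucket. Let $f^j_\tau(u)$ be the minimum of $f_\tau(u,y)$ over the positions on side $j$.

---

**Algorithm 1** The verified pivot algorithm $\mathrm{VP}(V)$.

1. If $V=\emptyset$, return the empty order.
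2. Draw a *pivot* $t$, $k$ *witnesses*, $K$ *testers* and $K$ *jurors*.
3. Let $P_j=\{u\in V:x_{tu}=j\}$ for $j=-1,0,1$. Call $u$ a *suspect* if $t,u,w$ are inconsistent for some witness $w$.
4. If some tester is a suspect, return $\mathrm{Coarse}(V)$.
5. Form a bucket order $\tau$ of the jurors. Its left part is an optimal order of the jurors in $P_{-1}$, its middle bucket holds those in $P_0$, and its right part is an optimal order of those in $P_1$.
6. Put each non-suspect of $P_j$ into $V_j$. Put each suspect $u$ into $V_{j(u)}$, where $j(u)$ minimizes $f^j_\tau(u)$.
7. Return $\langle \mathrm{VP}(V_{-1}),\,V_0,\,\mathrm{VP}(V_1)\rangle$.

---

Step 5 uses exhaustive search. A call that reaches step 5 is said to *split*, and its *children* are $V_{-1}$ and $V_1$. The pivot is never a suspect, so it belongs to $V_0$. Hence there are at most $n$ calls on nonempty sets.

The subroutine Coarse adapts the sampling method of Goldreich, Goldwasser and Ron [10]. Before the first call of VP, each item receives an independent uniform *color* in $\{1,\dots,p\}$. Colors are used only by Coarse. A labeling $\varphi:V\to\{1,\dots,2p\}$ is read as the bucket order that sorts the items by label.

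---

**Algorithm 2** The subroutine $\mathrm{Coarse}(V)$.

1. Draw lists $Z_1,\dots,Z_p$ of $p^3$ items each, and draw $p^7$ pairs of items.
2. A *guess* $G$ assigns a label to each entry of each list. For an item $u$ of color $i$, let $\varphi_G(u)$ be the label $a$ that minimizes $\sum c_{uw}(\operatorname{sign}(G(w)-a))$, where the sum is over the entries $w\ne u$ of $Z_i$.
3. Find the guess $G$ for which $\varphi_G$ has the least cost on the sampled pairs. Return $\varphi_G$.

---

To compare the guesses, only the items in the sampled pairs need labels. So Coarse takes time $2^{\mathrm{poly}(h)}+\mathrm{poly}(h)|V|$ and reads $\mathrm{poly}(h)|V|$ entries.

### 4.2 Theoretical results

The first theorem gives the approximation ratio, and the second gives the running time.

THEOREM 1. *There is an absolute constant $c_0$ with the following property. Let $0<\varepsilon\le1$ and $h=\lceil c_0/\varepsilon\rceil$. For every pair order matrix, the output $B$ of $\mathrm{VP}(M)$ satisfies*
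$$\mathbb E\,L(B)\le(1+\varepsilon)\,\mathrm{OPT}(M).$$

THEOREM 2. *With this choice of $h$, the expected running time on every input is $O(\varepsilon^{-5}n\log n+2^{\mathrm{poly}(1/\varepsilon)}n)$. The expected number of entries read is $O(\varepsilon^{-5}n\log n+\mathrm{poly}(1/\varepsilon)\,n)$.*

The dependence on $n$ is optimal. On the matrix of a total order the optimum is zero, so an algorithm with any finite expected ratio must recover the order. Each entry reveals one bit, and hence some such matrix requires $\Omega(n\log n)$ reads in expectation.

We first analyze Coarse and the sizes of the children. We then bound the loss in one call by the potential, and finally sum the potential over all calls. Throughout, $m=|V|$ for the call under consideration, and $\eta$ is the fraction of its items that are suspects. Given the pivot and the witnesses, the call splits with probability $(1-\eta)^K$. We will use the bound $\eta(1-\eta)^K\le1/K$.

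### 4.3 Additive error and balance

LEMMA 1. *The expected cost of $\mathrm{Coarse}(V)$ is at most $\mathrm{OPT}(V)+O(m^2/p)$.*

PROOF. List the items according to an optimal bucket order, and mark those with ranks $\lceil im/p\rceil$ for $i=1,\dots,p$. Merge each maximal run of buckets that contain no marked item. At most $2p$ buckets remain, and each merged bucket has fewer than $m/p$ items. This gives a labeling $\varphi_0$ of cost at most $\mathrm{OPT}(V)+m^2/p$.

For $i=1,\dots,p$, obtain $\varphi_i$ from $\varphi_{i-1}$ by relabeling the items of color $i$ by the rule of step 2, with $Z_i$ labeled according to $\varphi_{i-1}$. Then $\varphi_p=\varphi_G$ for some guess $G$.

The list $Z_i$ is independent of $\varphi_{i-1}$ and of the colors. For an item $u$ of color $i$ and a label $a$, the sum in step 2 divided by $p^3$ is thus an unbiased estimate of
$$\frac1m\sum_{w\ne u}c_{uw}(\operatorname{sign}(\varphi_{i-1}(w)-a)),$$
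with variance at most $p^{-3}$. The largest error over the $2p$ labels has expectation at most $\sqrt{2p\cdot p^{-3}}$. So relabeling $u$ alone raises the cost by $O(m/p)$ in expectation. Relabeling all items of color $i$ at once adds at most 4 for each pair of them. The expected number of pairs of equal color is below $m^2/p$. Therefore $\mathbb E\,L(\varphi_p)\le\mathrm{OPT}(V)+O(m^2/p)$.

There are $(2p)^{p^4}$ guesses, and their labelings are independent of the sampled pairs. By Hoeffding's inequality and a union bound, the pairs estimate all the values $2L(\varphi_G)/m^2$ with expected maximum error $O(\sqrt{p^4\log p/p^7})=O(1/p)$. So step 3 loses a further $O(m^2/p)$ in expectation. □

We say that a call is *good* if it does not split, or if both of its children have at most $15m/16$ items.

LEMMA 2. *Given its input set, every call is good with probability at least $\frac14$. Suppose that we descend the recursion tree from a call on $m$ items, choosing each child from the outcomes of the calls visited so far. Then we visit $O(\log 2m)$ calls in expectation, and the expected sum of $\log^2(2|V|)/|V|$ over the visited nonempty calls is $O(1)$.*

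PROOF. Suppose that $z>0$ choices of $t$ give $|P_1|>7m/8$. Since $x$ is antisymmetric, one of these choices has at most $(z-1)/2$ of the others in its set $P_1$. Thus $(z+1)/2<m/8$, and $z<m/4$. The same holds for $P_{-1}$. So with probability at least $\frac12$, both sets have at most $7m/8$ items.

The probability that $\eta>1/16$ and the call splits is at most $(15/16)^K<\frac14$. As $|V_j|\le|P_j|+\eta m$, the first claim follows.

Now group the sizes into the ranges $((16/15)^{i-1},(16/15)^i]$ for $i\ge0$. A good call is the last visited call in its range. Hence at most 4 calls are visited in each range in expectation. Summing over the ranges gives both bounds. □

PROOF OF THEOREM 2. A call finds its suspects in time $O(km)$. If it splits, it handles each suspect in time $O(K)$ by prefix sums. The expected time for this is $O(Km\,\mathbb E[\eta(1-\eta)^K])=O(m)$. Lemma 2, applied to the path of each item, shows that the sizes of all calls sum to $O(n\log n)$ in expectation.

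The remaining work is the exhaustive search and Coarse. There are at most $n$ nonempty calls, and the sets passed to Coarse are disjoint. So this work takes time $2^{\mathrm{poly}(h)}n$ and reads $\mathrm{poly}(h)\,n$ entries. □

### 4.4 The loss in one call

A call on $V$ *decides* those pairs of $V$ that do not lie within one child. A call that does not split decides all its pairs, and we regard its children as empty. Let $A(V)$ be the cost in the output of the pairs decided by the call. The *regret* of the call is
$$R(V)=A(V)+\mathrm{OPT}(V_{-1})+\mathrm{OPT}(V_1)-\mathrm{OPT}(V).$$
Every pair is decided exactly once. Hence the regrets of all calls sum to $L(B)-\mathrm{OPT}(M)$.

LEMMA 3. *For every set $V$ and every bucket order $\sigma$ of $V$, a call on $V$ satisfies $\mathbb E\,R(V)=O(\Psi_\sigma(V)/h)$.*

PROOF. We use the notation of Section 3, and show that $\mathbb E\,R(V)=O(\psi m^2/h)$. Let $Y$ be the set of suspects. A union bound over the witnesses and Observation 2 give
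$$\mathbb E\,\eta\le k\operatorname{avg}_t b(t)=O(h^5\psi).\tag{3}$$

*Calls that do not split.* Coarse is invoked with probability at most $K\,\mathbb E\eta=O(h^{18}\psi)$. Its random choices are independent of this event. By Lemma 1, this case contributes $O(h^{18}\psi m^2/p)=O(\psi m^2/h)$.

*An order compatible with the split.* Fix an optimal bucket order $\omega$ of $V$, and let
$$\omega^t=\langle\,\omega|_{P_{-1}},\ P_0,\ \omega|_{P_1}\rangle .$$
Consider a pair $\{u,w\}$ that lies neither within $P_{-1}$ nor within $P_1$. Every bucket order that agrees with $x$ on $\{t,u\}$ and $\{t,w\}$ relates $u$ and $w$ as $\omega^t$ does. On all other pairs, $\omega^t$ agrees with $\omega$. Therefore, whenever $\omega^t_{uw}\ne\omega_{uw}$, the following two statements hold.

* (a) At least one of $\{t,u\}$ and $\{t,w\}$ is $\omega$-wrong.
* (b) Either $\omega^t_{uw}=x_{uw}$, or $t,u,w$ are inconsistent.

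In the first alternative of (b), the pair $\{u,w\}$ is itself $\omega$-wrong. At most $2L(\omega)\le\bar em^2$ pairs are $\omega$-wrong. Consequently,
$$d(\omega^t,\omega)\le\alpha^2m^2,\qquad\text{where }\alpha=\sqrt{b(t)+\bar e}.\tag{4}$$

Suppose that the call splits. Obtain $\omega'$ from $\omega^t$ by moving all suspects simultaneously, each suspect $u$ to a position that attains $f^{j(u)}_{\omega^t}(u)$. Suspects sent to the same gap are tied. The order $\omega'$ consists of an order of $V_{-1}$, the bucket $V_0$, and an order of $V_1$. Hence
$$R(V)\le L(\omega')-L(\omega)=R_1+R_2,$$
where $R_1$ comes from the pairs disjoint from $Y$, and $R_2$ from the pairs that meet $Y$. We set $R_1=R_2=0$ if the call does not split.

*Pairs without a suspect.* On these pairs $\omega'$ agrees with $\omega^t$. A pair can contribute a positive amount only if $\omega^t$ differs on it from both $\omega$ and $x$. Given $t$, an item $u$ is a non-suspect with probability $z(t,u)=(1-b(t,u))^k$, and we have $b(t,u)z(t,u)\le1/k$. By (a) and (b), $\mathbb E\,R_1\le2m^2J$, where
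$$J=\operatorname{avg}_{t,u,w}\ \mathbf 1[t,u,w\text{ inconsistent}]\ \mathbf 1[\{t,u\}\text{ is }\omega\text{-wrong}]\ \min\{z(t,u),z(t,w)\}.$$
By Observation 2, each inconsistent triple has a base with respect to $\sigma$. We consider the three possible bases in turn.

For the triples with base $\{t,u\}$, averaging over $w$ gives at most
$$2e_{tu}\min\{4\rho(t,u),1/k\}\le4e_{tu}\sqrt{\rho(t,u)/k}.$$
These triples therefore contribute at most $4\psi/\sqrt k$ to $J$. The same argument applies to the base $\{t,w\}$.

For the triples with base $\{u,w\}$, fix $u$, and let $\delta(u)$ be the fraction of $t$ for which $\{t,u\}$ is $\omega$-wrong. Averaging first over $t$ bounds the contribution of $u$ by
$$\operatorname{avg}_w 2e_{uw}\min\{4\rho(u,w),\delta(u)\}\le4\sqrt{\delta(u)}\,\psi(u).$$
Averaging first over $w$ bounds it by $\delta(u)/k$. If $\delta(u)\le h^{-2}$, the first bound is at most $4\psi(u)/h$. Otherwise the second bound is at most $\delta(u)^3/h$.

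Since $\delta(u)\le2e_\omega(u)$, Observations 4 and 1 give
$$\operatorname{avg}_u\delta(u)^3=O\big(\operatorname{avg}_u e(u)^3+\bar e^{3/2}\big)=O(\psi).$$
Altogether, $J=O(\psi/h)$.

*Pairs with a suspect.* The pairs that meet $Y$ cost at most $m\sum_{u\in Y}f^{j(u)}_{\omega^t}(u)+|Y|^2$ in $\omega'$. They cost at least $m\sum_{u\in Y}e_\omega(u)-|Y|^2$ in $\omega$. By Observation 4,
$$R_2\le m\sum_{u\in Y}\big(f^{j(u)}_{\omega^t}(u)-f_\omega(u)\big)+2\eta^2m^2.\tag{5}$$

Condition on the pivot, the witnesses and the testers, and fix $u\in Y$. The jurors are still independent and uniform. Let $\pi$ be the restriction of $\omega^t$ to the jurors. We compare $f^j_\tau(u)$ first with $f^j_\pi(u)$, and then with $f^j_{\omega^t}(u)$.

The orders $\tau$ and $\pi$ differ only within the left and right parts. There $\tau$ is optimal and $\pi$ follows $\omega$. By (2), $d(\tau,\pi)$ is at most twice the cost of $\omega$ on the list of jurors, so $\mathbb E\,d(\tau,\pi)\le K^2\bar e$. Applying Observation 3 within each of the two parts, we get
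$$\mathbb E\max_j|f^j_\tau(u)-f^j_\pi(u)|\le6\sqrt{\bar e}.$$

The positions on side $j$ of $\pi$ are exactly the restrictions of the positions on side $j$ of $\omega^t$. For a position $y$ in $\omega^t$, let $I$ be the set of items before it, and let $I'$ be the set of items before it or in it. Then
$$c_{uw}(y_w)=c_{uw}(1)+\big(c_{uw}(0)-c_{uw}(1)\big)\mathbf 1_{I'}(w)+\big(c_{uw}(-1)-c_{uw}(0)\big)\mathbf 1_I(w).$$
For a fixed bounded function $g$, the jurors estimate the means of all the functions $g\mathbf 1_I$, as $I$ ranges over the initial segments of $\omega^t$, with expected maximum error $O(K^{-1/2})$. Indeed, after symmetrization with random signs, the sums in question are partial sums of a single sequence of $K$ bounded terms with independent signs, and Doob's $L^2$ maximal inequality applies. Hence
$$\mathbb E\max_j|f^j_\pi(u)-f^j_{\omega^t}(u)|=O(K^{-1/2}).$$

The side $j(u)$ minimizes $f^j_\tau(u)$, and $\min_jf^j_{\omega^t}(u)=f_{\omega^t}(u)$. Also, $f_{\omega^t}(u)\le f_\omega(u)+6\alpha$ by (4) and Observation 3. So each term of the sum in (5) has conditional expectation at most $O(K^{-1/2}+\alpha)$.

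Put $\tilde\eta=\eta(1-\eta)^K\le\min\{\eta,1/K\}$. Averaging over the testers, and then over the pivot and the witnesses, gives
$$\mathbb E\,R_2\le O(m^2)\cdot\mathbb E\big[\tilde\eta\,(K^{-1/2}+\eta+\alpha)\big].$$
We have $\tilde\eta(K^{-1/2}+\eta)\le2h^{-6}\eta$. Distinguishing whether or not $\alpha\le h^{-6}$, we also have
$$\tilde\eta\,\alpha\le h^{-6}\eta+h^{12}\alpha^3/K=h^{-6}\eta+\alpha^3/h .$$
Finally, $\mathbb E\,\alpha^3=O(\operatorname{avg}_tb(t)+\bar e^{3/2})=O(\psi)$ by Observations 1 and 2. Together with (3), this gives $\mathbb E\,R_2\le O(\psi m^2/h)$. □

### 4.5 Summing over the calls

Now fix an optimal bucket order $\sigma$ of $M$, and write $\Psi(V)$ for the potential of its restriction to $V$. When the set shrinks, relative spans tend to grow, and the potential grows with them. The next lemma turns this growth into a bound on the total.

LEMMA 4. *With the sum taken over all calls, $\mathbb E\sum_V\Psi(V)\le1024\,\big(\mathrm{OPT}(M)+\mathbb E\,L(B)\big)$.*

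PROOF. Let $D(V)$ be the sum of $c_{uv}(\sigma_{uv})+c_{uv}(B_{uv})$ over the pairs decided by the call on $V$. Then $\sum_VD(V)=\mathrm{OPT}(M)+L(B)$. We claim that
$$\Psi(V)\le\sum_{U\text{ child of }V}\sqrt{|U|/m}\ \Psi(U)+7D(V).\tag{6}$$

The decided pairs contribute at most $D(V)$ to $\Psi(V)$. For $u$ in a child $U$, let $g(u)$ be the number of $w\in V\setminus U$ with $B_{uw}\ne\sigma_{uw}$. These are decided pairs, so by (1) the sum of $g(u)$ over both children is at most $2D(V)$.

Let $u,v\in U$, and write $r_V$ and $r_U$ for spans in $V$ and in $U$. Suppose that $w\in V\setminus U$ is counted by $r_V(u,v)$. The order $B$ puts $w$ strictly before both $u$ and $v$, or strictly after both, and $\sigma$ does neither. Thus $r_V(u,v)\le r_U(u,v)+g(u)+g(v)$. By concavity and $e_{uv}\le2$,
$$e_{uv}\sqrt{\frac{r_V(u,v)}m}\le e_{uv}\sqrt{\frac{r_U(u,v)}m}+\frac{g(u)+g(v)}{\sqrt{m\,r_U(u,v)}}.$$
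The first terms sum to $\sqrt{|U|/m}\,\Psi(U)$. For fixed $u$, Observation 1 shows that the $i$th smallest value of $r_U(u,v)$ is at least $i/2$. Hence
$$\sum_{v\in U}\frac1{\sqrt{m\,r_U(u,v)}}\le\sum_{i=1}^m\sqrt{\frac2{im}}\le3 .$$
So the second terms sum to at most $6D(V)$ over both children. This proves (6).

Since $\sqrt{16/15}>33/32$, inequality (6) implies
$$\sum_{U\text{ child of }V}\Psi(U)\ \ge\ \Big(1+\frac{\mathbf 1[V\text{ is good}]}{32}\Big)\Psi(V)-8D(V).$$
Sum this over all calls. The left side is at most $\sum_V\Psi(V)$, and therefore
$$\sum_{V\text{ good}}\Psi(V)\le256\,\big(\mathrm{OPT}(M)+L(B)\big).$$
The value $\Psi(V)$ is fixed before the call on $V$ draws its samples. The call is then good with probability at least $\frac14$, by Lemma 2. Taking expectations completes the proof. □

PROOF OF THEOREM 1. Apply Lemma 3 to each call, conditionally on its input set, with the restriction of $\sigma$. By Lemma 4, there is an absolute constant $c\ge1$ such that
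$$\mathbb E\,L(B)-\mathrm{OPT}(M)=\mathbb E\sum_VR(V)\le\frac ch\big(\mathrm{OPT}(M)+\mathbb E\,L(B)\big).$$
Take $c_0=4c$. Then
$$\mathbb E\,L(B)\le\frac{1+\varepsilon/4}{1-\varepsilon/4}\,\mathrm{OPT}(M)\le(1+\varepsilon)\,\mathrm{OPT}(M).\qquad\square$$

## 5. A DYNAMIC ALGORITHM

We now allow the input to change. An *entry update* changes $C_{uv}$ and $C_{vu}$ for one pair. An *item update* inserts or deletes one item. The current matrix, including the row of a new item, can be read at unit cost per entry. We assume that the sequence of updates and queries does not depend on the random choices of the algorithm.

THEOREM 3. *Under these assumptions, for every fixed $\varepsilon\in(0,1]$, one can maintain a bucket order whose expected cost after each update is at most $1+\varepsilon$ times the current optimum. With $n$ the current number of items:*

1. *each entry update takes expected time $O_\varepsilon(1)$;*
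2. *each item update takes expected time $O_\varepsilon(\log^2n)$;*
3. *the relation of two given items is reported in expected time $O(\log\log n)$, and the whole order in time $O_\varepsilon(n)$.*

*The expected initialization time, and the expected space apart from the matrix, are $O_\varepsilon(n\log n)$.*

PROOF. We maintain the recursion tree of VP. An item receives its color when it is inserted, and we condition on the colors. We may suppose that a call on $V$ begins by drawing one uniform list $Z\in V^N$, with $N=\mathrm{poly}(h)$, which contains all the samples of Algorithms 1 and 2.

The *summary* of a call records whether it splits, together with the order $\tau$ or the chosen guess $G$. The *destination* of an item is its side or its label. Inspection of the two algorithms shows the following.

* The summary depends only on $Z$ and on the entries among the items of $Z$.
* Given $Z$ and the summary, the destination of $u$ depends only on the entries between $u$ and $Z$.

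The summary and any one destination can each be computed in time $O_\varepsilon(1)$.

Call a tree on $V$ *fresh* if $Z$ is uniform and, given $Z$, the subtrees of the children are independent and fresh. This is the distribution of the recursion tree of VP. We keep the tree fresh for the current matrix, so that Theorem 1 gives the bound on the cost.

*Representation.* A node stores $Z$, its summary, and a doubly linked list of items for each destination. An item stores two stacks, ordered by depth and kept in arrays. Its *path stack* lists the nodes that contain it, with its destination and list cell at each. Its *sample stack* lists the nodes at which it occurs in $Z$. The operations below change these stacks only at the deep end.

To *rebuild* a node with a given list $Z$, we discard its subtrees, recompute the summary and the destinations, and run VP on the children. For a node with $m$ items, Lemma 2 and Theorem 2 bound the expected time by $O_\varepsilon(m\log2m)$. This bound holds conditionally on the old and the new list.

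*Insertion.* To insert $u$ at a node whose new size is $m$, overwrite each entry of $Z$ by $u$, independently with probability $1/m$. The list is now uniform on the new set. If some entry was overwritten, rebuild the node. Otherwise the summary and all other destinations are unchanged. We then add $u$ to its destination, recursively if that destination is a child. By induction, the result is fresh.

A rebuild has probability at most $N/m$, so the expected work at the node is $O_\varepsilon(\log2m)$. By Lemma 2, the expected total is $O_\varepsilon(\log^2 2m)$.

*Deletion.* If $u$ is the only item at the node, remove the node. Otherwise, if $u$ occurs in $Z$, replace each occurrence by an independent uniform remaining item and rebuild. If $u$ does not occur in $Z$, remove it from its stored destination, recursively if that is a child. Again the list is uniform on the new set, and the result is fresh. A rebuild has probability at most $N/m$, so the time bound is the same. A deletion reads no entry that involves $u$.

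*Entry updates.* Suppose that $C_{uv}$ changes. Only nodes that contain both $u$ and $v$ are affected, and they form a path from the root. We process them from the top, as follows.

* If neither item occurs in $Z$, nothing changes at the node, and we continue.
* If both occur in $Z$, we rebuild the node with the same list and stop.
* If exactly one occurs, say $u$, then only the destination of $v$ can change. We recompute it. If it is unchanged, we continue. Otherwise we delete $v$ from its old destination, insert it into the new one, and stop.

In the last case, both the old destination after the deletion and the new destination before the insertion exclude $v$. Any subtrees on these sets are thus fresh for the old and the new matrix alike. By induction from the bottom of the path, the whole tree is fresh after the update.

At a node of size $m$, the second case has probability at most $N^2/m^2$, and the third at most $2N/m$. The expected work in these two cases is therefore
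$$\frac{N^2}{m^2}\,O_\varepsilon(m\log2m)+\frac{2N}m\,O_\varepsilon(\log^22m)=O_\varepsilon\Big(\frac{\log^22m}m\Big).$$
By Lemma 2, this sums to $O_\varepsilon(1)$ along the path.

The nodes in the first case need not be visited at all. We scan the sample stacks of $u$ and $v$ together in order of depth. For each listed node, one lookup in a path stack tells whether the node contains the other item. An item occurs in the list of a node of size $m$ with probability at most $N/m$. So, by Lemma 2 again, the two stacks have expected length $O_\varepsilon(1)$.

*Queries and space.* To compare two items, find their deepest common node by binary search in the path stacks, and compare their destinations there. The path stacks have expected length $O(\log n)$. This gives the query time, by Jensen's inequality, and also the space bound. An in-order traversal of the at most $n$ nodes lists the buckets. Initialization is a run of VP. □

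## 6. APPLICATIONS

Our proofs use the costs only through (1). Theorems 1–3 therefore hold for any costs that satisfy (1), provided that the three costs of a pair can be read in constant time. In each example below we put $c_{uu}(a)=|a|$.

**Total orders.** In weighted feedback arc set in tournaments, we seek a total order and pay $C_{vu}$ whenever $u$ is placed before $v$. Kemeny aggregation is the case in which $C$ records the fractions of voters with each preference. For $u\ne v$, take
$$c_{uv}(1)=C_{vu},\qquad c_{uv}(-1)=C_{uv},\qquad c_{uv}(0)=1.$$
These costs satisfy (1). Breaking ties by item name never increases the cost, so the optimum over bucket orders equals the optimum over total orders. For fixed $\varepsilon$, we thus obtain a total order with expected ratio $1+\varepsilon$ in expected time $O(n\log n)$. It can be maintained with the update times of Theorem 3.

**Median rankings with ties.** Given bucket orders $\sigma^1,\dots,\sigma^q$ of all the items, the Kemeny–Snell median minimizes the costs
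$$c_{uv}(a)=\frac1q\sum_{i=1}^q|\sigma^i_{uv}-a|.$$
These satisfy (1) by the triangle inequality for numbers. If the costs are computed on request from the rankings, the time bounds are multiplied by at most $q$.

## 7. RELATED WORK

Problem 1 and the bucket pivot algorithm are due to Gionis et al. [9]; see also [15]. The pivot method originates with Ailon, Charikar and Newman [3], whose analysis by inconsistent triples underlies Observation 2. Later methods for discovering bucket orders include the heuristics of [4, 8], and Romano et al. [14] review recent heuristic and exact approaches. Fagin et al. [7] give constant-factor algorithms for aggregating rankings with ties.

The closest work concerns total orders. Kenyon-Mathieu and Schudy [12] gave the first approximation scheme for feedback arc set in tournaments, and Karpinski and Schudy [11] treated a wider class of ranking problems. We take from [12] the general plan of using an additive approximation on subproblems of high cost and dividing the others. Ailon [1] made that decomposition query-efficient. His algorithm reads $O(\varepsilon^{-6}n\log^5n)$ entries, takes $n\,\mathrm{polylog}\,n$ time for fixed $\varepsilon$, and leaves the resulting blocks to another solver. Ailon, Begleiter and Ezra [2] obtain a somewhat better query bound by a different sampling method. The decompositions in [1, 12] start from a constant-factor ranking and improve it by single-item moves. Ours needs no initial ranking and uses a sample of constant size in each call. This is what removes the extra logarithmic factors and permits local updates.

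Behnezhad et al. [6] correct the decisions of a pivot locally in order to improve the constant ratio for correlation clustering. The subroutine Coarse and the hybrid argument in Lemma 1 follow [10]. The technique of preserving the distribution of a random tree by occasional resampling comes from randomized search trees [13]. Dynamic algorithms have been studied for parameterized feedback problems in tournaments [16] and for aggregating a stream of rankings [5]. We are not aware of an earlier dynamic approximation scheme for Problem 1 or for feedback arc set in tournaments.

## 8. CONCLUSIONS

We have shown that checking a pivot against random samples of constant size lowers the expected approximation ratio for bucket orders from 9 to $1+\varepsilon$. For fixed $\varepsilon$, the expected running time remains $O(n\log n)$, which is optimal. Under updates that are independent of the random choices, the same guarantee can be maintained in constant expected time per changed entry.

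The results are theoretical. The sample sizes in our proofs are far too large for practical use, and we report no experiments. It would be interesting to reduce the dependence on $\varepsilon$, to bring item updates down to $O(\log n)$ time, and to handle updates chosen in response to the maintained order.

## 9. REFERENCES

[1] N. Ailon. An active learning algorithm for ranking from pairwise preferences with an almost optimal query complexity. *Journal of Machine Learning Research*, 13:137–164, 2012.

[2] N. Ailon, R. Begleiter, and E. Ezra. Active learning using smooth relative regret approximations with applications. arXiv:1110.2136.

[3] N. Ailon, M. Charikar, and A. Newman. Aggregating inconsistent information: ranking and clustering. *Journal of the ACM*, 55(5), 2008.

[4] J. A. Aledo, J. A. Gámez, and A. Rosete. Utopia in the solution of the bucket order problem. *Decision Support Systems*, 97, 2017.

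[5] M. Alimi, H. Mehrabiun, and A. Zarei. Efficient dynamic rank aggregation. arXiv:2509.02885, 2025.

[6] S. Behnezhad, M. Charikar, V. Cohen-Addad, A. Ghafari, and W. Ma. Correlation clustering beyond the pivot algorithm. arXiv:2404.06797, 2024.

[7] R. Fagin, R. Kumar, M. Mahdian, D. Sivakumar, and E. Vee. Comparing and aggregating rankings with ties. In *PODS*, 2004.

[8] J. Feng, Q. Fang, and W. Ng. Discovering bucket orders from full rankings. In *SIGMOD*, 2008.

[9] A. Gionis, H. Mannila, K. Puolamäki, and A. Ukkonen. Algorithms for discovering bucket orders from data. In *KDD*, 2006.

[10] O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. *Journal of the ACM*, 45(4), 1998.

[11] M. Karpinski and W. Schudy. Approximation schemes for the betweenness problem in tournaments and related ranking problems. arXiv:0911.2214.

[12] C. Kenyon-Mathieu and W. Schudy. How to rank with few errors. In *STOC*, 2007.

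[13] C. Martínez and S. Roura. Randomized binary search trees. *Journal of the ACM*, 45(2), 1998.

[14] M. Romano, L. Coraggio, C. Conversano, and A. D'Ambrosio. Kemeny median rankings with ties under constraints on the buckets. arXiv:2611.28925, 2026.

[15] A. Ukkonen, K. Puolamäki, A. Gionis, and H. Mannila. A randomized approximation algorithm for computing bucket orders. *Information Processing Letters*, 109(7), 2009.

[16] A. Zych-Pawlewicz and M. Żochowski. Dynamic parameterized feedback problems in tournaments. arXiv:2404.12907, 2024.
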